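\documentclass[a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\Lang}{\mathcal{L}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\src}{\mathit{src}}
\newcommand{\sg}{\mathsf{g}}
\newcommand{\sm}{\mathsf{m}}
\newcommand{\sd}{\mathsf{d}}

\title{Closure Properties of Proof Languages in Minimal Predicate Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Erasing the individuals from the normal proofs of a first-order formula
leaves a set of simply typed programs, the proof language of the formula.
We determine the Boolean closure properties of these languages for
function-free formulas built with $\to$ and $\forall$ under an outermost
block of existential quantifiers, with all atoms erased to one base
type~$o$. At every type the languages are closed under intersection. At an
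inhabited type they are closed under union if and only if they are closed
under complement, and this happens exactly when each argument type is $o$ or
$(o^k\to o)\to o$ for some $k\geq0$. The same condition tells when
eigenvariables add nothing to the class of languages. The proof rests on a
correspondence between formulas and automata that walk on programs by
undirected moves, and on a lower bound for such automata obtained from a
non-planar network.
\end{abstract}

\section{Introduction}

An automaton that searches for proofs can be used in two ways. One may ask
whether it has a successful run, which is the question of provability. One
may also study the set of all proofs it finds, which by the Curry-Howard
isomorphism is a formal language of programs. The second view matters in
program synthesis, where a formula is a requirement on a program and one
wants to know which requirements can be expressed and combined.

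In propositional logic such languages were described with grammars by
Takahashi et al.~\cite{TAH} and with formula trees by Broda and
Damas~\cite{BD}. Schubert, Dekkers and Barendregt~\cite{SDB} gave automata
for them and discussed closure properties. Other automata for terms with
binders were proposed by Stirling~\cite{Stirling}, and the recognisable sets
of Salvati~\cite{Salvati} form a Boolean algebra at every simple type.

In first-order logic, Hetzl~\cite{Hetzl} applied tree languages to a
restricted class of proofs. Zielenkiewicz and Schubert~\cite{ZS} introduced
Arcadian automata, which construct normal proofs of arbitrary formulas. They
proposed to study the resulting languages of proofs or programs, their
closure properties, and the relation of these to logical connectives. Their
results, like those on the Mints hierarchy~\cite{SUZ}, concern only the
emptiness of the languages.

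In this paper we answer the question of Boolean closure for minimal predicate
logic. To compare proofs of different formulas we erase the individuals, so
that a formula defines a set of simply typed programs. The usual connectives
do not provide Boolean operations on these sets. A proof of
$\varphi\land\psi$ consists of two programs and a proof of $\varphi\lor\psi$
carries a tag, while we ask for a formula that describes the intersection or
the union at the \emph{same} simple type. We consider function-free formulas
with $\to$ and $\forall$ under an outermost existential block, and simple
types over one atom. In this setting we prove the following.
\begin{itemize}
\item Proof languages are decidable in logarithmic space and are closed under
  intersection.
\item The languages of formulas that need no eigenvariables are exactly the
  complements of the sets detected by symmetric walking automata. They are
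  closed under union.
\item At an inhabited type, closure under union, closure under complement and
  redundancy of eigenvariables are equivalent. They hold exactly when each
  argument type is $o$ or $(o^k\to o)\to o$ with $k\geq0$
  (Theorem~\ref{thm:main}).
\end{itemize}
The types in the last item also occur in Joly's classification of finitely
generated types~\cite{Joly}. His list contains in addition the types of
trees, and these are the difficult case here.

For trees we have to show that symmetric tree-walking automata cannot be
complemented, although symmetric logarithmic space can~\cite{LP,NT}.
Boja\'nczyk and Colcombet~\cite{BC06,BC08} proved that tree-walking automata
cannot be determinised and do not recognise all regular languages.
Deterministic tree-walking automata are closed under complement~\cite{MSS},
and Martynova and Okhotin~\cite{MO} proved that nondeterministic ones are
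not. Symmetric automata lie between these two classes, so neither result
decides the matter. Our first normalisation step (Lemmas~\ref{lem:rigid}
and~\ref{lem:series}) adapts the pattern method of~\cite{BC06} to undirected
graphs. We then count the orders in which an automaton can visit the edges
of a non-planar network.

\paragraph{Organisation of the paper}
Section~\ref{sec:prelim} defines proof languages and
Section~\ref{sec:walkers} relates them to automata. The lower bounds for
trees are in Section~\ref{sec:wirings}, which uses no logic. We classify the
types in Section~\ref{sec:closure} and conclude in Section~\ref{sec:concl}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Formulas and programs}

The formulas are
\[
\varphi::=P(X_1,\ldots,X_n)\mid\varphi_1\to\varphi_2\mid\forall X.\varphi .
\]
There are no function symbols and no equality. We use the usual natural
deduction rules and proof terms, see~\cite{ZS,SUZ}. A universal assumption
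may be instantiated with any variable. A proof is \emph{long normal} when it
has no redex and every proof variable is applied to arguments until its type
is an atom.

The \emph{erasure} $|\varphi|$ is the simple type obtained by deleting the
quantifiers and replacing every atom with $o$. The erasure of a proof is
obtained by erasing its types and deleting abstractions over, and
applications to, individual variables. A \emph{program} of type $\tau$ is a
closed long normal simply typed term of type $\tau$, up to
$\alpha$-equivalence. A type is \emph{inhabited} when it has a program.

\begin{definition}
A \emph{specification} of type $\tau$ is a formula
$\Phi=\exists\bar Y.\varphi$ with $|\varphi|=\tau$. Its free variables are
called \emph{constants}. The \emph{proof language} $\Lang(\Phi)$ is the set
of erasures of long normal proofs, without assumptions, of the instances
$\varphi[\bar Y:=\bar Y']$. A specification is \emph{plain} when no
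$\forall$ occurs in it positively. A language is plain when it has a plain
specification.
\end{definition}
Proofs of plain specifications introduce no eigenvariables. Complements are
always taken in the set of programs of the given type.

\paragraph{Example.}
The language of
$(\forall XY.P(X,Y)\to P(Y,X))\to P(S,T)\to P(S,T)$ is the set of even Church
numerals.

\medskip
\emph{Positions} in $\tau$ are sequences of numbers. We put
$\tau_\varepsilon=\tau$, and if
$\tau_\gamma=\sigma_1\to\cdots\to\sigma_n\to o$ then
$\tau_{\gamma i}=\sigma_i$. A position is \emph{even} or \emph{odd} according
to its length. We write $\alpha$ for even positions and $\beta$ for odd ones.

As in~\cite{Stirling}, we view programs as trees with pointers. A subterm
$\lambda x_1\ldots x_n.yN_1\ldots N_m$ gives a \emph{$\lambda$-node}, also
when $n=0$. Its only child is a \emph{variable node} for $y$, whose children
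are the roots of $N_1,\ldots,N_m$. Nodes are labelled with positions. The
root has label $\varepsilon$. An occurrence of the $i$-th variable bound at a
node labelled $\alpha$ has label $\alpha i$. The $j$-th child of a variable
node labelled $\beta$ has label $\beta j$. The \emph{justifier} of a variable
node is its binder, and the justifier of a $\lambda$-node other than the root
is its parent.

\subsection{Constraint graphs}

We may assume that a specification uses one predicate symbol. Indeed, we can
replace $P_i(\bar X)$ with $P(C_i,\bar X,C_i,\ldots,C_i)$, where the $C_i$
are distinct new constants. Replacing $\psi\to\forall X.\chi$ with
$\forall X.(\psi\to\chi)$, for $X$ not free in $\psi$, does not change the
language either. So we assume that all bound variables have different names
and that the subformula at each position $\gamma$ has the form
\[
\varphi_\gamma=\forall\bar X_\gamma.
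(\varphi_{\gamma1}\to\cdots\to\varphi_{\gamma n}\to P(\bar A_\gamma)).
\]
A variable is \emph{visible} at $\gamma$ when it is a constant, belongs to
$\bar Y$, or belongs to $\bar X_\delta$ for a prefix $\delta$ of $\gamma$.

The \emph{constraint graph} $\Gamma_\Phi(M)$ of a program $M$ has a vertex
$(v,X)$ for each node $v$ and each variable $X$ visible at the label of $v$.
It has undirected edges of two kinds.
\begin{itemize}
\item An \emph{inheritance edge} joins $(v,X)$ to $(u,X)$ whenever $u$ is the
  justifier of $v$ and $X$ is visible at the label of $u$.
\item A \emph{matching edge} joins $(v,A_{\beta,i})$ to $(u,A_{\alpha,i})$
  for each argument place $i$ of $P$, whenever $v$ is a variable node
  labelled $\beta$ and its parent $u$ is labelled~$\alpha$.
\end{itemize}
A vertex $(u,X)$ is \emph{fresh} when $u$ is a $\lambda$-node labelled
$\alpha$ and $X\in\bar X_\alpha$. A \emph{violation} is a path that joins two
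different constants at the root, or joins a fresh vertex $(u,X)$ to another
vertex whose node is not strictly below $u$.

The following is the function-free case of unification under a mixed
prefix~\cite{Miller}.

\begin{lemma}
\label{lem:graph}
$M\in\Lang(\Phi)$ if and only if $\Gamma_\Phi(M)$ has no violation.
\end{lemma}
\begin{proof}
To turn $M$ into a proof we have to choose values for $\bar Y$, distinct new
eigenvariables for $\bar X_\alpha$ at each $\lambda$-node, and arguments for
$\bar X_\beta$ at each variable node. A node takes the values of its other
visible variables from its justifier. So the choices give a function on
vertices that is constant along inheritance edges. The resulting term is well
typed exactly when the target of each head variable equals the current goal,
that is, when the function is also constant along matching edges.

Different constants have different values. An eigenvariable introduced at $u$
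is the value of its fresh vertex and otherwise only of vertices strictly
below $u$. Hence a proof excludes violations. Conversely, if there is no
violation then each component has at most one constant or fresh vertex. Give
the component the corresponding value, or a fixed free variable if it has
none. Every eigenvariable is then used within its scope.\qed
\end{proof}

\begin{proposition}
\label{prop:inter}
Every proof language is decidable in logarithmic space. The proof languages
of each type are closed under intersection.
\end{proposition}
\begin{proof}
For fixed $\Phi$ the graph is computable in logarithmic space, and so is
undirected connectivity~\cite{Reingold}. Given two specifications of the same
type with disjoint variables, concatenate their existential blocks and, at
each position, their quantifier blocks and argument lists. The new constraint
graph is the disjoint union of the old ones.\qed
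\end{proof}

\section{Symmetric Walking Automata}
\label{sec:walkers}

A \emph{walker} $W$ over $\tau$ has a finite set of states, two distinguished
states $s\neq t$, and a finite set of \emph{stay}, \emph{tree} and
\emph{binding} rules. Each rule has the form $(\gamma,q,\gamma',q')$. On a
program it joins the configurations $(v,q)$ and $(v',q')$ by an undirected
edge whenever $v,v'$ have labels $\gamma,\gamma'$ and $v'$ is, respectively,
$v$ itself, the parent of $v$, or the binder of $v$. The walker \emph{flags}
the program when the states $s$ and $t$ at the root are connected. We write
$\Lang(W)$ for the set of programs that are not flagged.

A \emph{scoped walker} has a third distinguished state $\src$. This state
occurs only as $q'$ in tree rules with odd $\gamma'$. A scoped walker also
flags a program when, for some variable node $v$, the configuration
$(v,\src)$ is connected with another configuration that is not strictly
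below~$v$.

\begin{theorem}
\label{thm:walk}
A set of programs of type $\tau$ is a plain language if and only if it is
$\Lang(W)$ for a walker $W$. For every scoped walker $W$ the set $\Lang(W)$
is a proof language.
\end{theorem}
\begin{proof}
Let $\Phi$ be plain. Up to isolated vertices, $\Gamma_\Phi(M)$ is the
configuration graph of a set of rules whose states are the variables of
$\Phi$. Take one copy of these rules for each pair of different constants,
and join $s$ and $t$ to the two constants by stay rules at the root. A simple
path from $s$ to $t$ remains in one copy, so Lemma~\ref{lem:graph} applies.

Conversely, let $W$ be a walker. We say that a variable is \emph{attached} to
an odd position when it is quantified there, to an even position $\beta j$
when it is quantified at $\beta$, and to $\varepsilon$ when it belongs to the
existential block. Attach a variable $[\gamma,q]$ to $\gamma$ for each state
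$q$, except that $[\varepsilon,s]$ and $[\varepsilon,t]$ are constants. After
contraction of inheritance edges every node has its own instance of each
variable attached to its label. The instances of $[\gamma,q]$ represent the
configurations.

Consider a $\lambda$-node labelled $\alpha$ and its child labelled $\beta$.
The rules that have one of these two nodes as their first node give equations
between variables visible at $\alpha$ or at $\beta$. If both variables of an
equation $A=B$ are on the side of the same node, replace the equation with
$A=U$ and $B=U$, where $U$ is a new variable attached to the label of the
other node. Now every equation has one variable on each side. For each
$\alpha,\beta$ and each of their equations, give $P$ an argument place. In
$\bar A_\alpha$ and $\bar A_\beta$ this place holds the two variables. At any
other position it holds a \emph{dummy}, that is, a variable attached to that
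position and used nowhere else.

The contracted constraint graph is the configuration graph with some edges
subdivided, with pendant vertices added, and with extra components that
contain no configuration. So this plain specification defines $\Lang(W)$.

If $W$ is scoped, add one more place for each state $q$. At each odd $\beta$
it holds $[\beta,q]$. At each even $\alpha$ it holds a dummy if $q\neq\src$,
and a new variable $X_\alpha$ quantified at $\alpha$ if $q=\src$. This only
adds pendant vertices. Let $v$ be a variable node with parent $u$. The fresh
vertex at $u$ is adjacent to $(v,\src)$.

Suppose that $(v,\src)$ is connected with another configuration $(w,q)$ not
strictly below $v$. If $w\neq v$, this is a violation. If $w=v$, the new
dummy for $q$ at $u$ gives one. Suppose now that there is no such
configuration. The equations that involve $(v,\src)$ and come from rules are
imposed at the children of $v$. Hence the component of the fresh vertex
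contains, besides $X_\alpha$ and $(v,\src)$, only instances attached to nodes
strictly below $v$. These are quantified at $v$ or lower, so all their
vertices are strictly below $u$, and no violation starts at~$u$.\qed
\end{proof}

A \emph{deterministic automaton} on programs has finitely many states and one
head, which starts at the root. It reads labels and can move to the parent,
to a specified child, or from a variable node to its binder.

\begin{corollary}
\label{cor:det}
The plain languages of each type are closed under union. The complement of a
set accepted by a deterministic automaton is plain.
\end{corollary}
\begin{proof}
Join two walkers in series at the root. The result flags a program exactly
when both do. For the second claim let the automaton accept by halting at the
root in state $t$, and forget the direction of its steps. In a directed graph
of out-degree at most one, a vertex is connected with a sink only if it
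reaches that sink (cf.~\cite{LP}).\qed
\end{proof}

\section{Lower Bounds for Trees}
\label{sec:wirings}

\subsection{Expressions and wirings}

Consider the network with vertices $S,T,A_1,\ldots,A_4,B_1,\ldots,B_4$ and
the 24 edges $SA_i$, $A_iB_j$, $B_jT$. The edges $A_iB_j$ are called
\emph{cells}. They form a $4\times4$ array, whose rows and columns are called
\emph{lines}. The \emph{switch} of row $i$ is $SA_i$ and the switch of column
$j$ is $B_jT$. Let $\sg$ be the Boolean function with one argument for each
edge, which is $1$ exactly when deleting the edges with value $1$ separates
$S$ from $T$. We use two of its properties.
\begin{itemize}
\item[(G1)] If $w$ is the switch of a line $\ell$ and all other switches are
  $0$, then
  \[
  \sg=\Big(w\lor\bigwedge_{x\in\ell}x\Big)\land
  \bigwedge_{\text{cells }z\notin\ell}z .
  \]
\item[(G2)] For any two arguments, the others can be fixed so that $\sg$
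  becomes their conjunction or their disjunction.
\end{itemize}
For (G2), note that each of the three groups of edges is a minimal cut, and
that two edges from different groups lie on a simple path from $S$ to $T$.

We also use a ternary symbol $\sm$, evaluated as $\sm(x,y,z)=x\lor y$. An
\emph{expression} is a term over $\{0,1,\sg\}$ or over $\{0,1,\sg,\sm\}$. It
is \emph{legal} when, in each of its subterms $\sm(t_1,t_2,t_3)$, either
$t_3$ is true or both $t_1$ and $t_2$ are true. A \emph{gate} is a term with
holes, each used once, that is legal whenever its holes are filled with legal
expressions. A gate with one hole is \emph{sensitive} when it computes the
identity.

Let $K$ be a finite set. A \emph{diagram} with $n$ holes is a finite
undirected graph with a designated vertex $p_i$, called a \emph{port}, for
each $p\in K$ and $0\leq i\leq n$. Different ports may share a vertex. The
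$p_0$ are the \emph{top} ports and the $p_i$ are the ports of hole $i$.
Components are also called \emph{wires}. A hole is filled by identifying its
ports with the top ports of another diagram. We write $D\subseteq D'$ when
all ports connected in $D$ are connected in $D'$, and $D=D'$ when both
inclusions hold. In this sense a diagram without holes is a partition of $K$.
Filling holes is monotone.

A \emph{wiring} assigns a diagram with $n$ holes to each symbol of arity $n$.
This gives a diagram $\sem t$ for every term $t$, with or without holes. We
do not distinguish a gate from its diagram.

\paragraph{Example.}
The \emph{network wiring} has $K=\{S,T\}$. The two ports are joined in
$\sem0$ and separate in $\sem1$, and $\sem\sg$ is the above network with a
hole in place of each edge. Then $\sem t$ joins $S$ and $T$ exactly when $t$
is false. In logical terms, give $0$ the type $\forall X.P(X,X)$, give $1$
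the type $\forall XY.P(X,Y)$, and give $\sg$ the Horn clause with conclusion
$P(S,T)$ and a premise $P(U,V)$ for each edge $UV$. For distinct constants
$S,T$, the erased proofs of $P(S,T)$ are the true expressions. We shall see
that no specification describes the false ones.

\subsection{Rigid wirings}

This subsection applies to both alphabets. A diagram with one hole is a
\emph{permutation} when each wire that contains a port contains exactly one
top port and one port of the hole. A wiring is \emph{rigid} when all
sensitive gates are permutations.

\begin{lemma}
\label{lem:rigid}
For every wiring $\sem\cdot$ there are a rigid wiring $\sem\cdot'$ and a map
$t\mapsto\hat t$ on expressions that preserves truth values, legality and
illegality, such that $\sem t'\subseteq\sem u'$ implies
$\sem{\hat t}\subseteq\sem{\hat u}$.
\end{lemma}
\begin{proof}
The \emph{rank} of a diagram with one hole is the number of wires that meet
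both the top and the hole. The rank of a composition is at most the rank of
each factor. Take a sensitive gate $E$ of least rank $r$. Cutting its $r$
through wires, write $\sem E=A\circ B$, where the hole of $A$ and the top of
$B$ have $r$ ports. Put $\sem f'=B\circ\sem f(A,\ldots,A)$ for each symbol
$f$, and obtain $\hat t$ by inserting $E$ above every symbol of $t$. Then
$A(\sem t')=\sem{\hat t}$, which gives the implication. For a sensitive gate
$C$ we have $A\circ\sem C'\circ B=\sem{\hat C(E)}$, and this has rank at
least $r$. So $\sem C'$ has rank $r$ on $r$ ports and is a permutation.\qed
\end{proof}

Fix a rigid wiring. The sensitive gates give a finite monoid of permutations,
hence a group $H$. A \emph{$u$-value}, for $u\in\{0,1\}$, is a partition
$\sem t$ where $t$ is legal and has truth value $u$. The group $H$ acts on
the $u$-values.

Let $D$ be a gate that computes $\land$ or $\lor$, and let $u$ be the neutral
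element of this operation. Take $u$-values $a,b$ and put $\pi=D(a,b)$. The
permutations $h=D(\cdot,b)$ and $h'=D(a,\cdot)$ belong to $H$. To
\emph{normalise $D$ at $(a,b)$} is to replace it with
$D(h^{-1}(\cdot),h'^{-1}(\cdot))$. This only renames the ports of the holes,
and turns both $a$ and $b$ into $\pi$. Afterwards $D(\cdot,\pi)$ and
$D(\pi,\cdot)$ are identities. We call $\pi$ the \emph{unit}.

\begin{lemma}
\label{lem:series}
Let $D$ be normalised with unit $\pi$. Every class of $\pi$ is a singleton or
a pair. A singleton $\{p\}$ gives a wire with ports $\{p_0,p_1,p_2\}$. A pair
can be ordered as $(p,q)$ so that it gives three wires, with ports
\[
\{p_0,p_1\},\qquad\{q_1,p_2\},\qquad\{q_2,q_0\}.
\]
\end{lemma}
\begin{proof}
Both $D(\cdot,\pi)$ and $D(\pi,\cdot)$ are identities. So no wire has two
ports with the same index, and the wire of $p_0$ contains $p_1$ or $p_2$, or
both, and no other port. In a class of $\pi$ at most one $p$ has $p_0$ joined
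to $p_1$, since otherwise $D(\pi,\cdot)$ would join two top ports. The same
holds for hole 2. Thus classes have at most two elements.

If $\{p\}$ is a singleton, filling either hole with $\pi$ does not enlarge
the wire of $p_0$, so this wire contains both $p_1$ and $p_2$. A pair can be
ordered so that $\{p_0,p_1\}$ and $\{q_2,q_0\}$ are the ports of two wires.
In $D(\cdot,\pi)$ the component of $q_0$ consists of the wires of $q_2$ and
$p_2$. It must contain $q_1$, so $q_1$ is on the wire of~$p_2$.\qed
\end{proof}

We write $x*y$ for this diagram and call $\{q_1,p_2\}$ the \emph{inner wire}
of the pair $(p,q)$. We write $L$ for the set of left ends of the pairs, $R$
for the set of right ends, and $G$ for the set of singletons. The operation
$*$ composes in series along the pairs and shares the ports in $G$, so it is
associative.

Since $a,b$ were arbitrary, the $u$-values form one $H$-orbit. Hence they are
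partial matchings with the same number of pairs, and each of them is the unit
of some normalised gate. From now on we fill a hole $z$ with a value by
adding one edge, a \emph{$z$-edge}, for each pair of the value.

Suppose that all holes of a gate are filled, and that emptying the hole $z$
leaves a sensitive gate. We then say that $z$ is sensitive, and rigidity
gives the following.
\begin{itemize}
\item[(S)] Each component has as many ports of $z$ as top ports. A component
  with two top ports has exactly one $z$-edge, and every path between the two
  ports uses it.
\end{itemize}
We need one more observation about a normalised gate with unit $\pi$.
\begin{itemize}
\item[(P)] Let $J$ be a set of pairs of $\pi$. If a value $\rho$ matches the
  left ends of $J$ bijectively with the right ends of $J$, then some power
  $\rho*\cdots*\rho$ contains all pairs of $J$.
\end{itemize}
Indeed, $\rho$ induces a permutation of $J$, and $*$ composes such
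permutations. Note that the powers of a $u$-value are $u$-values.

\subsection{True and false expressions}

In this subsection the alphabet is $\{0,1,\sg\}$. A pair is \emph{common}
when it occurs in a $0$-value and in a $1$-value. A rigid wiring is
\emph{reduced} when it has no common pair and its $1$-values have at least
one pair.

\begin{lemma}
\label{lem:reduced}
If there is a rigid wiring in which no $1$-value is included in a $0$-value,
then there is a reduced wiring.
\end{lemma}
\begin{proof}
Let $I\subseteq K$ be the union of the common pairs. The group $H$ permutes
these pairs and so preserves $I$. We claim that every value $\rho$ matches
every $p\in I$ by a common pair. Let $\rho$ be a $u$-value. Take a $u$-value
$\pi$ with a common pair $\{p,q\}$, and a normalised gate with unit $\pi$. If
$p\in L$, the permutation $x\mapsto x*\rho$ belongs to $H$, fixes $L\cup G$
pointwise and sends $\pi$ to $\rho$. So it sends $\{p,q\}$ to a common pair
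of $\rho$ that contains $p$. If $p\in R$, use $x\mapsto\rho*x$ instead. The
first permutation also shows that each pair of each $u$-value joins $L$
with~$R$.

Now let the unit $\pi$ be a $1$-value and let $J$ be the set of its common
pairs. By the above, a $0$-value matches $L\cap I$ bijectively with
$R\cap I$, and these are the left and right ends of $J$. By (P) some
$0$-value contains $J$. It does not include $\pi$, so $\pi$ has a pair
outside~$I$.

No wire of $\sem\sg$ joins a port from $I$ with a port from $K\setminus I$.
Indeed, by (G2) two such ports would remain joined in a gate for $\land$ or
$\lor$. By Lemma~\ref{lem:series} their names would be, after renaming by
elements of $H$, equal or paired in a value, and both cases are impossible.
The diagrams $\sem0$ and $\sem1$ have no such wire either. So we may delete
the ports from $I$ in all three diagrams. This restricts every value and
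every sensitive gate to $K\setminus I$, and the new wiring is reduced.\qed
\end{proof}

We show that reduced wirings do not exist. Assume one for the next two
lemmas.

\begin{lemma}
\label{lem:probe}
Take a gate for $z\land(x\lor y)$ and fill $z$ with a $1$-value, or take a
gate for $z\lor(x\land y)$ and fill $z$ with a $0$-value. Normalise the
resulting binary gate. Then no inner wire contains a port of~$z$.
\end{lemma}
\begin{proof}
Let the unit $\pi$ be a $u$-value and let $\rho$ be a $(1-u)$-value. Let
$a(p)$ be the number of ports of $z$ in the component of $p_0$ in $x*\pi$,
and let $b(p)$ be this number in $\pi*y$. Put $\delta=b-a$. Then $\delta$
vanishes on $G$. If the inner wire of $(p,q)$ has $i$ ports of $z$, then
$\delta(p)=i$ and $\delta(q)=-i$.

In both fillings $\rho*\pi$ and $\pi*\rho$ the top partition is $\rho$ and
$z$ is sensitive. By (S), the sum of $a$ and the sum of $b$ over a class of
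$\rho$ both equal the size of the class. So $\delta$ sums to zero on each
class, and $\rho$ matches the ports with $\delta>0$ bijectively with those
with $\delta<0$. These are the left and right ends of the pairs of $\pi$
whose inner wires contain ports of $z$. By (P) all such pairs are common, so
there are none.\qed
\end{proof}

Fill all cells of $\sem\sg$ with a $1$-value and all switches with a
$0$-value $\omega$. We call this the \emph{base filling}. Its top partition
is a $1$-value $\pi$, with $k\geq1$ pairs. Every cell is sensitive. For each
pair $e$ of $\pi$ choose a simple path between its two top ports. By (S) the
path uses exactly one edge of each cell, so it orders the 16 cells linearly.
For two cells $x,y$ of one line, we say that $e$ \emph{separates} $x$ and $y$
when some cell outside that line lies between them in this order.

\begin{lemma}
\label{lem:third}
Two cells of one line are separated by at most $k/3$ pairs of~$\pi$.
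\end{lemma}
\begin{proof}
Let $x,y$ be the cells, $\ell$ their line and $w$ its switch. Obtain the
graph $D(x,y,w)$ from the base filling by emptying these three holes. By (G1)
it is a gate for $w\lor(x\land y)$. If we also empty a cell $z\notin\ell$, we
get a gate for $z\land(w\lor(x\land y))$. Normalise $D(x,y,\omega)$ at the
base values. It becomes $x*y$, with unit $\pi$ and sets $L,R,G$. Call a pair
of $\pi$ \emph{bad} when its inner wire contains an edge of a cell outside
$\ell$. Every separating pair is bad, so it suffices to count bad pairs.

\emph{Step 1: $D$ factors through $x*y$.} By Lemma~\ref{lem:probe} the inner
wires of $x*y$ have no ports of $w$, so they are also components of $D$. Next
we show that, for $p\in G$, the ports $p_1$ and $p_2$ are connected in $D$.
This is clear if their wire in $D(x,y,\omega)$ has no $w$-edge. Otherwise
fill $x$ with a $0$-value and $y$ with $\pi$, which makes $w$ sensitive. By
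(S) the wire has exactly one $w$-edge, and removing it splits the wire into
two parts, with $p_0$ in one and $p_1$ in the other. The symmetric filling
gives the same for $p_2$. So $p_1$ and $p_2$ are in the same part.

Delete the inner wires from $D$. Regard the ports $p_1$ for $p\in L\cup G$
and $p_2$ for $p\in R$ as the ports of one hole $v$, and call the result
$O(v,w)$. We have shown that $D(x,y,w)=O(x*y,w)$. Hence
\[
O(v,w)=D(v,\pi,w)=D(\pi,v,w)
\]
is a gate for $v\lor w$, and $O(\cdot,\omega)$ is the identity. The
$0$-values form a finite semigroup under $*$, so one of them, $\sigma$,
satisfies $\sigma*\sigma=\sigma$. Normalise $O$ at $(\sigma,\omega)$. Only
the ports of $w$ are renamed, and the unit is $\sigma$. Let $L',R',G'$ be the
sets given by Lemma~\ref{lem:series} for~$O$.

\emph{Step 2: a bad pair has no end in $R'$.} Let $(p,q)$ be bad because of a
cell $z\notin\ell$. Its inner wire contains $q_1$ and $p_2$. If $q\in R'$,
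then $q_1$ is on an inner wire of the disjunction $D(v,\pi,w)$. If $p\in R'$,
then $p_2$ is on an inner wire of $D(\pi,v,w)$. In either case that wire
contains ports of $z$, contrary to Lemma~\ref{lem:probe}. The same lemma
shows that the inner wires of $O$ have no edges of cells outside $\ell$, as
they are parts of the inner wires of $D(v,\pi,w)$.

\emph{Step 3: a path for each bad pair.} For $p\in L'$ let $p'\in R'$ be its
partner in $\sigma$. Let $P_p$ be a simple path from the top port $p$ to the
top port $p'$ in $\sigma*\sigma$, where each wire of $x*y$ counts as one
vertex. These paths lie in different components. Their interior vertices are
inner wires, because every other wire has a top port.

Let $(p,q)$ be bad because of $z$. Fill $x$ and $y$ with $\sigma$, and $w$
with $\pi$. The top partition is $O(\sigma,\pi)=\pi$, and $z$ is sensitive.
We describe a walk from $p_0$ to the port $p$ of $w$. If $p\in G'$, it stays
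in the wire of $O$ that contains $p_0$. If $p\in L'$, it uses that wire, then
$P_p$, and then an inner wire of $O$. Do the same for $q$ and join the two
walks by the $w$-edge $\{p,q\}$.

By (S) the whole walk uses a $z$-edge. This edge is not on an inner wire of
$O$, by Step~2. It is not on the wires of $O$ that contain $p_0$ or $q_0$
either. Indeed, in the base filling these belong to the component of $(p,q)$,
whose only $z$-edge is on the deleted inner wire. Therefore one end of the
pair, which we now call $p$, belongs to $L'$, and $P_p$ passes through the
inner wire of a bad pair.

\emph{Step 4: counting.} The edges of this path belong alternately to $x$ and
to $y$. Suppose $p\in L$; the case $p\in R$ is symmetric. The first edge is
the $x$-edge $\{p,p'\}$. It leads to an inner wire, so $p'\in R$. Then the
last edge, which ends at the top port $p'$, is a $y$-edge. Hence the path has
an even number of edges and an odd number of inner wires.

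Each edge is a pair of $\sigma$. Call it \emph{forward} if the path traverses
it from $L'$ to $R'$, and \emph{backward} otherwise. The first and last edges
are forward. Consider an inner wire on the path, and its pair of $\pi$. If
the direction changes there from forward to backward, both ends of the pair
are in $R'$. If it changes from backward to forward, both are in $L'$.
Otherwise one end is in each set.

The first two cases occur equally often. The second occurs at the bad wire,
by Step~2, so the first occurs too. The third occurs because the total is
odd. Thus the path has two inner wires whose pairs have an end in $R'$, and
these pairs are not bad. Different bad pairs give disjoint paths, so at most
a third of all pairs are bad.\qed
\end{proof}

\begin{theorem}
\label{thm:tf}
For every wiring of $\{0,1,\sg\}$ there are a true expression $t_1$ and a
false expression $t_0$ with $\sem{t_1}\subseteq\sem{t_0}$.
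\end{theorem}
\begin{proof}
Otherwise Lemmas~\ref{lem:rigid} and~\ref{lem:reduced} give a reduced wiring.
There are $8\cdot6=48$ ways to choose two cells of one line. By
Lemma~\ref{lem:third} the total number of separations is at most $16k$.

Now fix one of the $k$ orders. Two cells that are not separated lie in a
maximal run of consecutive cells of their line. A run of $j+1\leq4$ cells
uses $j$ of the 15 adjacencies of the order and accounts for
$j(j+1)/2\leq2j$ choices of two cells. An adjacency belongs to at most one
line. So at most 30 choices are not separated, and at least 18 are. This
gives $18k\leq16k$, a contradiction.\qed
\end{proof}

\subsection{Legal and illegal expressions}

\begin{theorem}
\label{thm:legal}
For every wiring of $\{0,1,\sg,\sm\}$ there are a legal expression $t$ and an
illegal expression $t'$ with $\sem t=\sem{t'}$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:rigid} we may assume that the wiring is rigid.
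Theorem~\ref{thm:tf} gives a $1$-value $\pi_1$ and a $0$-value $\pi_0$ with
$\pi_1\subseteq\pi_0$. Put $D=\sem\sm(\cdot,\cdot,\pi_1)$ and
$D'=\sem\sm(\cdot,\cdot,\pi_0)$. Then $D\subseteq D'$, and $D$ is a gate for
$\lor$. Normalise $D$ to $x*y$ with unit $\pi$, and rename the holes of $D'$
in the same way. The $0$-values form one orbit, so $\pi$ includes a $1$-value
$\rho$. Let $L^\circ$ be the set of left ends of those pairs of $\pi$ that
are not in~$\rho$.

By Lemma~\ref{lem:series} we have $\rho*\rho=\rho$. The partition
$D'(\rho,\rho)$ includes $\rho$ and comes from a legal true expression. All
$1$-values have the same number of classes, so $D'(\rho,\rho)=\rho$.

The partition $D'(\pi,\rho)$ comes from an illegal expression. Its graph is
that of $D'(\rho,\rho)$ with one more edge at $p_1$ for each $p\in L^\circ$.
Before these edges are added, the component of such a $p_1$ contains $p_0$
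and no other top port. Direct the new edge away from this component. Every
component then has at most one outgoing edge, and those with top ports
outside $L^\circ$ have none. So no two of the latter become connected, and
$D'(\pi,\rho)$ agrees with $\rho$ on $K\setminus L^\circ$.

In $\rho*y$ the ports of $y$ from $L^\circ$ are wired to unmatched ports of
$\rho$. Hence $\rho*y$ depends only on the restriction of $y$ to
$K\setminus L^\circ$, and $\rho*D'(\pi,\rho)=\rho*\rho$. The left side comes
from an illegal expression and the right side from a legal one.\qed
\end{proof}

\section{Closure Properties}
\label{sec:closure}

Fix an inhabited type $\tau=\tau_1\to\cdots\to\tau_n\to o$. We call it
\emph{thin} when every $\tau_i$ is $o$ or $(o^k\to o)\to o$ for some
$k\geq0$, where $o^k\to o$ is the type with $k$ arguments $o$. We call it
\emph{branching} when the type at some odd position has at least two
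arguments. A type that is neither thin nor branching is \emph{deep}.

Fix also a program $\lambda\bar x.N_0$ of type $\tau$. We may assume that
each of its variable nodes is bound by the nearest ancestor with the required
label, since rebinding it in this way preserves types. The term $N_0$ can be
used as a subterm of type $o$ anywhere below $\lambda\bar x$.

\subsection{Thin types}

A program of a thin type is a path, and all its variable nodes except the
last are bound at the root. We represent it by the word of its labels, with a
mark on the binder of the last node.

\begin{lemma}
\label{lem:thin}
Let $\tau$ be thin. Every proof language of type $\tau$ is regular as a set
of marked words, and every regular set of programs of type $\tau$ is plain.
\end{lemma}
\begin{proof}
The constraint graph has a bounded number of vertices for each letter, and
its edges are first-order definable in the marked word. So the absence of
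violations is definable in monadic second-order logic, and is regular by the
B\"uchi-Elgot-Trakhtenbrot theorem~\cite{Buchi}.

Conversely, take a finite deterministic word automaton for the complement of
a regular set. A deterministic automaton on programs can simulate it. It
walks to the last node, jumps to the binder and climbs to the root, computing
the transition function of the prefix before the mark. Then it returns to the
binder in the same way and reads the rest of the word. Now apply
Corollary~\ref{cor:det}.\qed
\end{proof}

\subsection{Deep types}

\begin{lemma}
\label{lem:deep}
If $\tau$ is deep, then some plain language of type $\tau$ has a complement
that is not a proof language, and the proof languages of type $\tau$ are not
closed under union.
\end{lemma}
\begin{proof}
Some variable $F$ in $\bar x$ has a type
$(\sigma_1\to\cdots\to\sigma_k\to o)\to o$ in which some $\sigma_j$ has one
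argument. We build the bodies of programs from the blocks
\[
A[\cdot]=F(\lambda y_1\ldots y_k.[\cdot]),\qquad
B[\cdot]=y_j(\lambda\bar z.[\cdot]),
\]
and omit the prefix $\lambda\bar x$. The variable of a block $B$ may be bound
by any block $A$ above it.

\emph{Complement.} Consider the walker that descends through two initial
blocks $A$, follows a binding edge from the second one to an occurrence of
$y_j$, and climbs to the root in state $t$. It flags a program $AAB^mN_0$
exactly when some $B$ is bound by the second $A$. Suppose that the set of
flagged programs is $\Lang(\Phi)$, where $\Phi$ has $c$ variables. Take
$m>2c$ and bind every $B$ by the first $A$. The constraint graph has a
violation, which we may take to be a simple path. It uses at most $2c$ edges
at the $\lambda$-node of the first $A$. So for some $B$ it uses no
inheritance edge between that $B$ and its binder. Bind this $B$ by the second
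$A$ instead. The violation remains although the program is now flagged, a
contradiction.

\emph{Union.} Consider the scoped walker that starts in $\src$ at the node
$F$ of a block $A$, descends to the variable of an immediately following
block $B$, and jumps to its binder. Let $\Lang_1$ be its language. It
consists of the programs in which every such $B$ is bound by the $A$ directly
above it. Let $\Lang_2$ be the plain language of programs that begin with
$AA$. Suppose $\Lang_1\cup\Lang_2=\Lang(\Phi)$.

Let $N_n=(AB)^nN_0$, with each $B$ bound by the preceding $A$. Then
$N_n\in\Lang_1$. Let $u_i$ be the $\lambda$-node of the $i$-th block $A$.
Extend the periodic part of $\Gamma_\Phi(N_n)$ infinitely in both directions,
keeping the root vertices and the inheritance edges that lead to them. The
shift by one period is an automorphism of this graph.

Consider the component of a vertex $(u_0,X)$. If it is finite, it has no root
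vertex, since the shift fixes those. If it is infinite, it contains two
different shifts of one vertex and so is invariant under some positive shift.
Hence there is $d>0$ such that, for every $X$, either the component of
$(u_0,X)$ is finite or it contains $(u_d,X)$. In the second case fix a path
between the two vertices. Let $Z$ be the union of the finite components of
the vertices at $u_0$ and $u_d$. Choose $i$ and $n$ so that the shifts by $i$
of $Z$ and of these paths use only the periods $2,\ldots,n-1$ and the root.
From now on $Z$ denotes the shifted set.

Obtain $N'$ from $N_n$ by binding the $(i+d)$-th block $B$ at $u_i$. Each new
edge either has both ends in $Z$, or joins two vertices outside $Z$ that were
already connected. So a component of $\Gamma_\Phi(N')$ outside $Z$ is
contained in a component of $\Gamma_\Phi(N_n)$ and has no violation. A
component inside $Z$ is also a component of $\Gamma_\Phi(AN')$, and has no
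violation because $AN'\in\Lang_2$. Thus $N'\in\Lang(\Phi)$, although $N'$
belongs to neither $\Lang_1$ nor~$\Lang_2$.\qed
\end{proof}

\subsection{Branching types}

Let $\tau$ be branching. Every position is the label of a node in some
program: follow its prefixes and fill all other arguments with terms
$\lambda\bar z.N_0$. So there is a program $M[\cdot]$ with one hole of type
$o$ in the scope of a variable $c$ that takes at least two arguments. For
terms $U,V$ of type $o$ put
\[
\pair UV=c\,(\lambda\bar z_1.U)(\lambda\bar z_2.V)
(\lambda\bar z_3.N_0)\ldots(\lambda\bar z_r.N_0),
\]
where the new abstractions are vacuous. Add a unary symbol $\sd$ to
$0,1,\sg,\sm$. For each of the five symbols $f$ choose a \emph{tag}
$T_f=\pair{N_0}{\pair{N_0}{\ldots\pair{N_0}{N_0}\ldots}}$, so that the tags
have different sizes and are larger than $M[N_0]$. The \emph{code} of a term
$t=f(t_1,\ldots,t_n)$ is
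\[
t^\bullet=\big\langle\,
\pair{T_f}{\pair{t_1^\bullet}{\ldots\pair{t_n^\bullet}{N_0}\ldots}},\;
N_0\,\big\rangle .
\]
The pair whose first component is $T_f$ is the \emph{centre} of the code. We
write $M[t]$ for $M[t^\bullet]$.

Centres can be recognised from labels alone. The body of the first argument
of a variable node in $M[t]$ is either smaller than every tag, or the tag of
a centre, or a term that contains a centre. Within a tag only the first case
occurs. So a first argument has the labelled tree of $T_f$ as its body only
at the centre of an occurrence of~$f$.

\begin{lemma}
\label{lem:upper}
There is a plain language that contains $M[t]$, for $t$ over $\{0,1,\sg\}$,
exactly when $t$ is true. There is a proof language that contains $M[t]$, for
$t$ over $\{0,1,\sg,\sm\}$, exactly when $t$ is legal.
\end{lemma}
\begin{proof}
We simulate the network wiring by a walker with states $S,T$ at the roots of
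codes. For any two connected ports in the diagram of $f$ we use a chain of
tree rules with private intermediate states. It leads from the first port to
the centre, around the tag $T_f$ and back to the centre, and then to the
second port. A tree rule is a partial bijection on nodes. So the chain joins
the two ports at every occurrence of $f$, and elsewhere it forms only dead
ends. Two more chains along $M$ join $s$ and $t$ to the top ports of the
whole code. This walker flags $M[t]$ exactly when $t$ is false, and
Theorem~\ref{thm:walk} gives the first claim.

For the second claim omit the two chains along $M$. Give $\sm(x,y,z)$ the
network with vertices $S,T,B,X$ and edges $x=SB$, $y=BT$, $z=BX$. Represent
$X$ by the state $\src$ at the root of the code, with one chain leading to
the corresponding port of $z$. Each subterm still joins its two ports exactly
when it is false. Thus $X$ is connected with $S$ or $T$ exactly when $z$ is
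false and at least one of $x,y$ is false.

Dead ends cause no further flags. A dead end that starts in $(v,\src)$ stays
strictly below $v$. A dead end that climbs from a port of a subcode leaves a
first component once, and then only second components. It therefore cannot
pass the centre, which is a first component. Hence the scoped walker flags
$M[t]$ exactly when $t$ is illegal.\qed
\end{proof}

\begin{lemma}
\label{lem:lower}
For every specification $\Phi$ of type $\tau$ there is a wiring with the
following property. If $M[t]\in\Lang(\Phi)$, $\sem{t'}\subseteq\sem t$, and
$t'$ is a subterm of some $t''$ with $M[t'']\in\Lang(\Phi)$, then
$M[t']\in\Lang(\Phi)$.
\end{lemma}
\begin{proof}
Call the vertices at the nodes of $M[\cdot]$ \emph{outer}. Let $K$ consist of
the outer vertices and the argument places of $P$. The diagram of $f$ has the
outer vertices and the vertices at the nodes that $f$ contributes to a code.
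Its edges are those from these nodes to their parents and justifiers, except
the matching edges at the root of the code. An outer vertex is its own port
at the top and in every hole. For an argument place, the top port is that
argument of the atom at the root of the code, and the port of a hole is that
argument at the $\lambda$-node above the hole. Connectivity between outer
vertices in $\Gamma_\Phi(M[t])$ then depends only on $\sem t$, and does so
monotonically.

Suppose that $\Gamma_\Phi(M[t'])$ has a violation, and take a shortest one.
If it starts in a fresh vertex at a node $u$, all its interior vertices are
strictly below $u$. So if $u$ is inside the code, the same path is a
violation for $M[t'']$, which is impossible.

Otherwise both ends of the path are outer. This is clear for constants. If
$u$ is above the hole, it holds because the whole code is strictly below $u$.
For any other node $u$ of $M[\cdot]$, no edge joins the subtree of $u$ with
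the code. The two ends are therefore connected in $\Gamma_\Phi(M[t])$, which
is again impossible.\qed
\end{proof}

\begin{lemma}
\label{lem:branch}
If $\tau$ is branching, then some plain language of type $\tau$ has a
complement that is not a proof language, and the proof languages of type
$\tau$ are not closed under union.
\end{lemma}
\begin{proof}
Suppose that $\Phi$ specifies the complement of the first language of
Lemma~\ref{lem:upper}. Apply Theorem~\ref{thm:tf} to the wiring of
Lemma~\ref{lem:lower}. We get a true $t_1$ and a false $t_0$ with
$\sem{t_1}\subseteq\sem{t_0}$. Since $t_1$ is a subterm of the false
expression $\sg(t_1,0,\ldots,0)$, we obtain $M[t_1]\in\Lang(\Phi)$, a
contradiction.

Let $\Lang_1$ be the second language of Lemma~\ref{lem:upper}. By
Corollary~\ref{cor:det} there is a plain language $\Lang_2$ that contains
$M[t]$ exactly when the top symbol of $t$ is $\sd$. Suppose
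$\Lang_1\cup\Lang_2=\Lang(\Phi)$. Theorem~\ref{thm:legal} gives a legal $t$
and an illegal $t'$, both without $\sd$, with $\sem t=\sem{t'}$. Since
$M[\sd(t')]\in\Lang_2$, Lemma~\ref{lem:lower} gives $M[t']\in\Lang(\Phi)$.
But $M[t']$ belongs to neither language.\qed
\end{proof}

\begin{theorem}[Main theorem]
\label{thm:main}
Let $\tau=\tau_1\to\cdots\to\tau_n\to o$ be an inhabited simple type over one
atom. Consider the proof languages of the function-free specifications
$\exists\bar Y.\varphi$ of type $\tau$, with $\varphi$ built from $\to$ and
$\forall$. They are closed under intersection, and the following are
equivalent.
\begin{enumerate}
\item They are closed under complement.
\item The complement of every plain language is a proof language.
\item They are closed under union.
\item All of them are plain.
\item Every $\tau_i$ is $o$ or $(o^k\to o)\to o$ for some $k\geq0$.
\end{enumerate}
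\end{theorem}
\begin{proof}
Intersection is Proposition~\ref{prop:inter}. Condition 5 implies the other
four by Lemma~\ref{lem:thin}, because the regular sets of programs form a
Boolean algebra. If condition 5 fails, then $\tau$ is deep or branching, and
conditions 2 and 3 fail by Lemmas~\ref{lem:deep} and~\ref{lem:branch}.
Finally, 1 implies 2, and 4 implies 3 by Corollary~\ref{cor:det}.\qed
\end{proof}

\section{Conclusions}
\label{sec:concl}

We have determined, for every inhabited type over one atom, which Boolean
operations preserve the proof languages of minimal predicate logic with an
outermost existential block. Two requirements on a program can always be
conjoined. Their disjunction and negation are available in general only at
the thin types, where the languages are regular sets of words. At all other
inhabited types eigenvariables add expressive power, and adding them destroys
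closure under union. Both failures occur already for binary trees.

The classification does not cover function symbols, inner existential
quantifiers, or an erasure that keeps several base types. With several base
types the shape of a type no longer shows directly whether its programs can
branch repeatedly. With function symbols the constraints are no longer a
matter of connectivity, so the method of Section~\ref{sec:wirings} does not
apply.

\end{document}
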